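\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,titlesec}
\usepackage[left=3.4cm,right=3.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\titleformat{\section}{\small\centering \rm}{\thesection}{1 em}{}
\titleformat{\subsection}{\normalsize \it}{\thesubsection}{1 em}{}
\newcommand{\bin}{\{0,1\}^{\mathbb{N}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}
\title{\normalsize\bf ATTAINABLE RATES OF ESTIMATION ARE POSTERIOR CONTRACTION RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any compact class of densities on $\bin$ and any continuous parameter with values in a metric space, a fixed prior is shown to exist whose posterior contracts uniformly at the minimax rate, up to constant factors in the radius and the sample size. No entropy, testing or Kullback--Leibler condition is imposed. On a $\sigma$-compact class, three properties of a regular rate are proved equivalent: some estimate attains it at every density; the posterior of one prior attains it at every density; for each prior, some estimate attains it almost everywhere. The first equivalence fails for a $G_\delta$ class, but holds for all classes up to logarithmic factors.
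\end{abstract}

\section{INTRODUCTION}
We ask which rates of convergence can be achieved when a feature of the law of a binary sequence is estimated from $N$ independent copies, and whether Bayes' rule can always achieve them. The setting is that of \cite{Bh}, who studied the histogram estimate, at a point, of a density with respect to a general dominating measure on $\bin$. In that setting the rate depends on the masses of the cylinders, densities may vanish, and the loss is not the Hellinger distance, so the usual sufficient conditions for posterior contraction need not apply. We show that on a compact class they are not needed. If some estimate has a given rate uniformly, then so does the posterior of a prior that does not depend on $N$ (Theorem \ref{uniform}). For instance, every uniformly root-$N$ estimable parameter of a compact model has a root-$N$ posterior. On $\sigma$-compact classes we characterize the rates attainable at each fixed density (Theorem \ref{pointwise}), and on arbitrary classes we obtain a posterior that loses at most logarithmic factors (Theorem \ref{general}). Every standard Borel space embeds in $\bin$, so the results hold for dominated models on all such spaces.

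Posteriors are consistent almost everywhere under the prior \citep{Doob}, but the exceptional set can matter \citep{DF}. Guarantees at each parameter usually follow \cite{Sch}, \cite{GGV} and \cite{SW}, and require tests together with prior mass in Kullback--Leibler neighbourhoods. They concern Hellinger-type distances, for which \cite{GGV} also build rate-optimal priors under bracketing conditions. \cite{Zhao} found a fixed prior attaining the minimax rate on Sobolev classes in white noise. Other losses have required special arguments \citep{GN,Cas,HRS}, and for functionals natural priors can fail where simple estimates succeed \citep{RR}. The closest general results known to us are the following. Least favourable priors give minimax point estimates, but change with $N$ \citep{Wald}. \cite{RBGK} pass from a uniformly root-$N$ estimate to the behaviour of the posterior on sets of prior probability one. On a finite alphabet, \cite{Rya} matches any predictor by a Bayes mixture in cumulative Kullback--Leibler loss, up to $O(\log N)$.

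Our argument borrows from algorithmic randomness. \cite{Levin} used a fixed point theorem to produce a measure for which every binary sequence is random; see also \cite{Gacs}. \cite{MN} used a similar device to obtain frequentist coverage of credible sets in a single experiment. The fixed point reduces our problem to showing that every finitely supported prior has \emph{one} atom at which its posterior behaves well at \emph{all} sample sizes. That statement, Lemma \ref{onepoint}, is the main new step. Section 2 gives the definitions and an obstruction, Section 3 develops the tools, and Section 4 constructs the prior and proves the theorems. We close with examples and limitations.

\section{SETUP AND AN OBSTRUCTION}
Let $\lambda$ be a probability measure on $\bin$ that is positive on every cylinder $[\tau]$. The set of densities with respect to $\lambda$ carries the $L^1(\lambda)$ distance, and a \emph{model} $\Theta$ is a nonempty subset of it. Write $\mu_f$ for the measure with density $f$. We always use the version
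\[
f(x)=\lim_{m\to\infty}\frac{\mu_f([x\upharpoonright_m])}{\lambda([x\upharpoonright_m])},
\]
with $f(x)=0$ when there is no finite limit; here $x\upharpoonright_m$ consists of the first $m$ digits of $x$. This version is jointly Borel in $(f,x)$. Under $P_f$ the observations $x_1,x_2,\ldots$ are independent with law $\mu_f$. Put $x^N=(x_1,\ldots,x_N)$ and $f^{(N)}=\prod_{i\le N}f(x_i)$. A \emph{prior} is a Borel probability measure $\pi$ carried by the model. Its marginal likelihood and posterior are
\[
L_N^\pi=\int g^{(N)}\,\pi(dg),\qquad \pi(B\mid x^N)=\frac1{L_N^\pi}\int_B g^{(N)}\,\pi(dg).
\]
Since $L^\pi_N=0$ implies $L^\pi_{N+1}=0$, the posterior is defined $P_f$-almost surely for every $N$ as soon as $P_f(L_N^\pi=0)\to0$.

A \emph{parameter} is a map $\psi$ from $\Theta$ to a separable metric space $(Z,d)$. We abbreviate $d(\psi(f),\psi(g))$ to $d_\psi(f,g)$. An \emph{estimate} is a sequence of Borel functions $T_N(x^N)\in Z$. A \emph{rate} is a positive nonincreasing sequence $(r_N)$, and it is \emph{regular} if $\sup_N r_N/r_{2N}<\infty$. The estimate attains the rate at $f$ if
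\[
\lim_{M\to\infty}\sup_N P_f\big(d(T_N,\psi(f))>Mr_N\big)=0.
\]
The posterior contracts at that rate at $f$ if it is $P_f$-almost surely defined and
\[
\lim_{M\to\infty}\sup_N E_f\,\pi\big(g:d_\psi(f,g)>Mr_N\mid x^N\big)=0.
\]
In both displays $\sup_N$ may be replaced by $\limsup_N$, so these are the customary notions. A rate is \emph{feasible} on $K\subseteq\Theta$ if some estimate satisfies
\begin{equation}\label{feasible}
P_f\big(d(T_N,\psi(f))\le r_N\big)\ge 3/4\qquad\text{for all } f\in K,\ N\ge1.
\end{equation}
By Markov's inequality, any rate exceeding four times the minimax risk is feasible.

One might try to find a finitely supported prior for each $N$ and then mix these priors. The proof of the next result shows that this cannot give the exact rate even for a single coin. The result also shows that some condition on the model is necessary.

\begin{proposition}\label{obstruction}
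There are a $G_\delta$ model and a continuous real parameter for which $N^{-1/2}$ is feasible, but no posterior contracts at this rate at every point of the model.
\end{proposition}
\begin{proof}
Let $\lambda$ be the fair coin measure. Let $f_p$ equal $2p$ on $[1]$ and $2(1-p)$ on $[0]$, and put $\psi(f_p)=p$. Let $J_i$ be the open interval of radius $2^{-i}$ about the $i$th rational. The model consists of the $f_p$ with $p$ in $H=(1/3,2/3)\cap\limsup_i J_i$, a dense $G_\delta$ subset of $[1/3,2/3]$. The frequency $\hat p$ of $[1]$ satisfies (\ref{feasible}) with $r_N=N^{-1/2}$.

Suppose the posterior of $\pi$ contracts at this rate on $H$, and write $B(p,t)=[p-t,p+t]$. For integers $M\geq1$ the sets
\[
\big\{p\in[1/3,2/3]:\ E_{f_p}\pi\big(B(p,MN^{-1/2})^c\mid x^N\big)\le1/8\ \text{ for all }N\big\}
\]
are closed and cover $H$. By Baire's theorem one of them contains an interval $I$. Let $p\in I$ and $t=MN^{-1/2}$. By the inequalities of Markov and Chebyshev, some sample has both $|\hat p-p|\le N^{-1/2}$ and $\pi(B(p,t)\mid x^N)\ge1/2$. For this sample, the likelihood at $u\in[1/3,2/3]$, divided by the likelihood at $\hat p$, lies between $\exp\{-5N(\hat p-u)^2\}$ and $1$. Hence
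\[
\pi(B(p,t))\ge c\,\pi(B(p,5t)),\qquad c=\tfrac12e^{-5(5M+1)^2}.
\]
Let $I'$ be the middle third of $I$. For $p\in I'$ and large $N$, apply this inequality at $p+3t$ to get $\pi(B(p,4t))\ge(1+c)\,\pi(B(p,t))$. Iterating along $N=16^l$ gives $\pi(B(p,t))=O(t^\alpha)$ for some $\alpha>0$, uniformly in $p\in I'$. Thus $\sum_i\pi(J_i\cap I')<\infty$, and so $\pi(I')=\pi(H\cap I')=0$. This contradicts the contraction at points of $H$ interior to $I'$.
\end{proof}

The same argument shows that no purely atomic prior has a root-$N$ posterior at every $p\in[1/3,2/3]$. A suitable prior must resemble a doubling measure, and Theorem \ref{uniform} can be read as a statistical counterpart of the existence theorem of \cite{VK} for such measures.

\section{PRELIMINARIES ON PRIORS AND POSTERIORS}
\subsection{Majorities and cylinder frequencies}
We use the majority device of \cite{NY}. Given $R>0$ and finitely many weighted points of $Z$, their \emph{$R$-majority} is the first of the points that has more than half of the total weight within distance $2R$ of it. If there is none, take the first point. If more than half of the weight lies within $R$ of some $z\in Z$, then the $R$-majority lies within $3R$ of $z$. Suppose $n$ independent, equally weighted estimates each lie within $R$ of $z$ with probability at least $3/4$. By Hoeffding's inequality their $R$-majority lies within $3R$ of $z$ with probability at least $1-e^{-n/8}$.

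Enumerate the cylinders as $[\tau_1],[\tau_2],\ldots$ and define the metric
\[
\Delta(\mu,\nu)=\sum_{i\ge1}2^{-i}\,\big|\mu([\tau_i])-\nu([\tau_i])\big|.
\]
We write $f$ for $\mu_f$ inside $\Delta$. Since $\Delta(f,g)\le\|f-g\|_1$, compact models are also $\Delta$-compact. Let $F_N$ be the empirical measure. Jensen's inequality and Hoeffding's lemma give $E_fe^{t\Delta(F_N,f)}\le2e^{t^2/(8N)}$ for $t>0$. Therefore, for every $f$,
\begin{equation}\label{emp}
P_f\big(\Delta(F_N,f)>N^{-1/4}\big)\le2e^{-2\sqrt N}.
\end{equation}

\subsection{Dependence on the prior}
\begin{lemma}\label{lsc}
Let $K$ be a compact model and let $\pi^i\to\pi$ weakly on $K$. Let $N\le n$, and let $\xi(x^n,g)$ be a real Borel function that is continuous in $g\in K$. Along a subsequence, $\lambda^n$-almost everywhere, $L_N^{\pi^i}\to L_N^\pi$ and
\[
\liminf_i\int\II_{\xi(x^n,g)>0}\;g^{(N)}\,\pi^i(dg)\ \ge\ \int\II_{\xi(x^n,g)>0}\;g^{(N)}\,\pi(dg).
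\]
\end{lemma}
\begin{proof}
Let $h(x^n,g)$ be bounded, Borel and continuous in $g$. Then $g\mapsto h(\cdot,g)g^{(N)}$ is a continuous map from $K$ to $L^1(\lambda^n)$. By partitions of unity it is a uniform limit of finite sums of continuous scalar functions times fixed elements of $L^1(\lambda^n)$. Hence its $\pi^i$-integrals converge in $L^1(\lambda^n)$ to its $\pi$-integral. Choose a subsequence giving almost everywhere convergence for $h=1$ and for each $h_l=\min(1,l\xi_+)$, $l\geq1$. The claim follows because $h_l\uparrow\II_{\xi>0}$.
\end{proof}

\subsection{One atom that is good at all sample sizes}
Fix a finitely supported prior $\pi$. Let $\PP$ and $\EE$ refer to the joint law in which $\theta\sim\pi$ and the observations are drawn from $P_\theta$. For $m\ge0$ put $\F_m=\sigma(x_i:i<2^m)$, and write $\EE_m=\EE(\,\cdot\mid\F_m)$.

In the next lemma $U_k$ should be thought of as measuring the failure of the posterior at sample sizes of order $2^k$. For each $k$, Markov's inequality shows that most atoms have $E_fU_k$ bounded. There are infinitely many $k$, however, so a union bound is of no use. We instead choose the data block by block so as to steer the posterior towards a good atom.

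\begin{lemma}\label{onepoint}
There is an absolute constant $c_0$ with the following property. For $k\ge0$ let $U_k$ and $W_k$ be bounded nonnegative Borel functions of the first $2^{k+3}$ observations. Suppose that
\begin{description}
\item[$A1$.] $U_k$ is symmetric in the first $2^{k+1}$ observations, and $\EE_kU_k^4\le1$;
\item[$A2$.] $\EE W_k^2\le2^{-k}$.
\end{description}
Then some atom $f$ of $\pi$ satisfies $E_f(U_k+W_k)\le c_0$ for all $k$.
\end{lemma}
\begin{proof}
There are finitely many atoms, so it suffices to treat $k\le\ell$ for an arbitrary $\ell$. We may then set $U_k=W_k=0$ for $k>\ell$. Let $\G_m=\sigma(\theta)\vee\F_m$, and define
\begin{gather*}
u_k=\EE(U_k^2\mid\theta),\qquad w_k=\EE(W_k^2\mid\theta),\qquad v_k=\EE(U_k+W_k\mid\theta),\\
D_{k,m}=\EE(U_k^2\mid\G_m)-u_k,\qquad \sigma^2_{k,m}=\EE_m(v_k-\EE_mv_k)^2.
\end{gather*}

\emph{Step 1: levels $k$ above $m$.} Let $m<k$. Given $\G_m$, the observations with indices from $2^m$ to $2^{k+1}$ are independent and identically distributed. They contain $2^{k-m}$ disjoint blocks of length $2^m$, and $\G_{m+1}$ is obtained by revealing the first block. The centred conditional expectations of $U_k^2$ given the individual blocks are its projections on mutually orthogonal subspaces. By symmetry they have equal norms, so Bessel's inequality gives
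\[
\EE\big((D_{k,m+1}-D_{k,m})^2\mid\G_m\big)\le2^{m-k}\,\EE(U_k^4\mid\G_m).
\]
Now $D_{k,m}$ is a $(\G_m)$-martingale, and $\EE_mU_k^4\le1$ by $A1$. Hence
\begin{equation}\label{s1}
\EE_mD_{k,m+1}^2\le\EE_mD_{k,m}^2+2^{m-k}\qquad(m<k).
\end{equation}
Also $\EE_mu_k=\EE_mU_k^2-\EE_mD_{k,m}$, and so
\begin{equation}\label{s2}
\EE_mu_k\le2+\EE_mD_{k,m}^2\qquad(m<k).
\end{equation}

\emph{Step 2: estimating $v_k$.} If $m\ge k+3$, split $x_{2^m},\ldots,x_{2^{m+1}-1}$ into $2^{m-k-3}$ groups of size $2^{k+3}$, and average the values of the function $U_k+W_k$ over the groups. This is an $\F_{m+1}$-measurable estimate of $v_k$. Its mean-square error given $\G_m$ is at most $16\cdot2^{k-m}(u_k+w_k)$. If $m<k+3$, the estimate $0$ satisfies the same bound, since $v_k^2\le2(u_k+w_k)$. The conditional mean is the best estimate, so for all $k$ and $m$
\begin{equation}\label{s3}
\EE_m\sigma^2_{k,m+1}\le16\cdot2^{k-m}\,\EE_m(u_k+w_k).
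\end{equation}
Jensen's inequality gives, in addition,
\begin{equation}\label{s4}
\EE_m(\EE_{m+1}v_k-\EE_mv_k)^2\le\sigma_{k,m}^2.
\end{equation}

\emph{Step 3: a Lyapunov function.} With $\beta=\sqrt2$, define the $\F_m$-measurable variables
\begin{align*}
A_m&=\sum_{k>m}\beta^{k-m}\EE_mD_{k,m}^2,&
B_m&=\sum_{k\le m}\beta^{k-m}\EE_mu_k+\sum_{k\ge0}\beta^{k-m}\EE_mw_k,\\
V_m&=\sum_{k\le m}\beta^{m-k}\sigma_{k,m}^2,&
Q_m&=\sum_{k<m}\beta^{m-k}(\EE_mv_k-\EE_{m-1}v_k)^2.
\end{align*}
Inequalities (\ref{s1})--(\ref{s4}) give, in that order,
\begin{align*}
\EE_mA_{m+1}&\le A_m/\beta+\textstyle\sum_{i\ge2}\beta^{i-1}2^{-i}\le A_m/\beta+2,\\
\EE_mB_{m+1}&=B_m/\beta+\EE_mu_{m+1}\le B_m/\beta+A_m+2,\\
\EE_mV_{m+1}&\le32\textstyle\sum_{k\le m+1}\beta^{k-m-1}\EE_m(u_k+w_k)\le32\,\EE_mB_{m+1},\\
\EE_mQ_{m+1}&\le\beta V_m.
\end{align*}
Let $\epsilon=10^{-3}$ and $\Phi_m=A_m+\epsilon B_m+\epsilon^2V_m+\epsilon^3Q_m$. Then
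\[
\EE_m\Phi_{m+1}\le\frac{A_m}\beta+2+(\epsilon+32\epsilon^2)\Big(\frac{B_m}\beta+A_m+2\Big)+\epsilon^3\beta V_m\le\frac34\Phi_m+3.
\]
Initially $A_0=Q_0=0$, $B_0\le5$ and $V_0\le4$, so $\Phi_0\le12$. On $\{\Phi_m\le12\}$ we have $\EE_m\Phi_{m+1}\le12$, and hence $\PP(\Phi_{m+1}\le12\mid\F_m)>0$. By induction, the event that $\Phi_m\le12$ for all $m\le\ell$ has positive probability.

\emph{Step 4: choosing the atom.} Fix a sample in this event at which the conditional expectations are given by Bayes' formula. For $k\le\ell$ we have $(\EE_kv_k)^2\le2B_k\le24/\epsilon$. The bounds on $Q_m$ give
\[
|\EE_mv_k-\EE_{m-1}v_k|\le(12/\epsilon^3)^{1/2}\beta^{(k-m)/2}\qquad(k<m\le\ell).
\]
Summing the geometric series bounds $\EE_\ell v_k$ by an absolute constant for all $k\le\ell$. Finally,
\[
\EE_\ell\sum_{k\le\ell}(v_k-\EE_\ell v_k)^2\le V_\ell\le12/\epsilon^2.
\]
So at some atom $f$ of the posterior, the values $v_k=E_f(U_k+W_k)$, $k\le\ell$, all lie within $\sqrt{12}/\epsilon$ of their posterior means. This atom is as required.
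\end{proof}

\subsection{From one atom to every point}
Let $K_1,K_2,\ldots$ be compact models. Let $\mathcal M$ be the set of sequences $\bpi=(\pi_1,\pi_2,\ldots)$ in which $\pi_s$ is a prior on $K_s$. With the product of the weak topologies, $\mathcal M$ is compact and metrizable. The following is a version of the argument of \cite{Levin}, proved with the map of \cite{Nash}.

\begin{lemma}\label{fixed}
For $s\ge1$ and $f\in K_s$ let $G_{s,f}\subseteq\mathcal M$ be closed. Suppose that whenever all coordinates of $\bpi$ are finitely supported, each $\pi_s$ has an atom $f$ with $\bpi\in G_{s,f}$. Then the sets $G_{s,f}$ have a common point.
\end{lemma}
\begin{proof}
Taking point masses shows that each $G_{s,f}$ is nonempty. Let $e_{s,f}(\bpi)$ be the distance from $\bpi$ to $G_{s,f}$. By compactness it suffices to consider $s\le s_0$ and $f$ in nonempty finite sets $H_s\subseteq K_s$. Fix point masses $\pi_s$ for $s>s_0$. On the product of the simplices of priors on $H_1,\ldots,H_{s_0}$, consider the continuous map
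\[
\pi_s(\{f\})\ \longmapsto\ \frac{\pi_s(\{f\})+e_{s,f}(\bpi)}{1+\sum_{g\in H_s}e_{s,g}(\bpi)}.
\]
By Brouwer's theorem it has a fixed point. There $e_{s,f}(\bpi)=\pi_s(\{f\})\sum_{g\in H_s}e_{s,g}(\bpi)$ for all $f\in H_s$. The left side vanishes at some atom of $\pi_s$, so the sum is zero.
\end{proof}

\section{THE PRIOR AND MAIN RESULTS}
We construct priors on countably many compact models at once, because Theorem \ref{pointwise} needs them to be compatible with each other. Let $\psi$ be continuous on each of the compact models $K_1,K_2,\ldots$, and let the rate $(r^s_N)$ be feasible on $K_s$. For $k\ge0$ put $I_k=\{N:2^{k+1}\le N<2^{k+2}\}$.

Fix $s$, $k$ and an integer $1\le j\le2^k/40$, and put $R=r^s_{\lfloor2^k/(40j)\rfloor}$. From $2^k$ observations form $40j$ disjoint groups of size $\lfloor2^k/(40j)\rfloor$. Apply the estimate in (\ref{feasible}) to each group and take the $R$-majority. The resulting estimate $S$ satisfies
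\begin{equation}\label{boost}
P_f\big(d(S,\psi(f))>3R\big)\le e^{-5j}\qquad(f\in K_s).
\end{equation}
Let $S'$ be its value on $x_{2^k+1},\ldots,x_{2^{k+1}}$, and $S''$ its value on $x_{2^{k+2}+1},\ldots,x_{2^{k+2}+2^k}$. For $\bpi\in\mathcal M$ define the event
\[
\mathcal E^s_{k,j}=\Big\{\int\II_{d(\psi(g),S'')>9R}\;g^{(N)}\,\pi_s(dg)>2^{-j}L_N^{\pi_s}\ \text{ for some }N\in I_k\Big\}.
\]
Next put $\bar\pi=\sum_{t\ge1}2^{-t}\pi_t$ and
\[
b_N=\int\II_{\Delta(F_N,g)>N^{-1/4}}\;g^{(N)}\,\bar\pi(dg),\qquad
q_N=\tfrac14\big(1+L_N^{\bar\pi}+e^{2\sqrt N}b_N\big).
\]
By (\ref{emp}), $\int q_N\,d\lambda^N\le1$.

\begin{lemma}\label{prior}
There is $\bpi\in\mathcal M$ such that, for all $s$, all $f\in K_s$, all $k,j$ as above and all $N\ge2$,
\begin{equation}\label{good}
P_f(\mathcal E^s_{k,j})\le c_02^{-j}\qquad\text{and}\qquad P_f\big(q_N>N^4L_N^{\pi_s}\big)\le c_0/N.
\end{equation}
\end{lemma}
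\begin{proof}
Let $G_{s,f}$ be the set of $\bpi$ satisfying (\ref{good}) for the given $s,f$ and all $k,j,N$. We verify the hypotheses of Lemma \ref{fixed}.

Each event in (\ref{good}) is a finite union of sets defined by strict inequalities. The smaller side is a multiple of $L_N^{\pi_s}$. The larger side is a constant plus a positive combination of countably many integrals of the kind in Lemma \ref{lsc}. Let $\bpi^i\to\bpi$. By that lemma and a diagonal argument, there is a subsequence along which almost every sample in the event for $\bpi$ eventually lies in the event for $\bpi^i$. Fatou's lemma now shows that $G_{s,f}$ is closed.

Suppose $\pi_s$ is finitely supported. We apply Lemma \ref{onepoint} to $\pi_s$, with
\[
U_k=\max_j2^j\,\II_{\mathcal E^s_{k,j}},\qquad W_k=\max_{N\in I_k}N\,\II_{q_N>N^4L_N^{\pi_s}},
\]
where an empty maximum is zero. Under $\PP$ the density of $x^N$ is $L_N^{\pi_s}$. Hence $\PP(q_N>N^4L_N^{\pi_s})\le N^{-4}$ and $\EE W_k^2\le\sum_{N\in I_k}N^{-2}\le2^{-k}$, which is $A2$.

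The function $U_k$ is symmetric in the first $2^{k+1}$ observations, because $S''$ does not use them. Given $\theta$, both $S'$ and $S''$ are independent of $\F_k$. By (\ref{boost}), therefore, $\PP(d(S',S'')>6R\mid\F_k)\le2e^{-5j}$. The process
\[
Y_N=\pi_s\big(g:d(\psi(g),S')>3R\mid x^N\big),\qquad N\ge2^{k+1},
\]
is a $\PP$-martingale with $\EE_kY_N\le e^{-5j}$. If $\mathcal E^s_{k,j}$ occurs and $d(S',S'')\le6R$, then $Y_N>2^{-j}$ for some $N\in I_k$. The maximal inequality gives
\[
\PP(\mathcal E^s_{k,j}\mid\F_k)\le(2+2^j)e^{-5j}\le2^{j+1}e^{-5j}.
\]
Thus $\EE_kU_k^4\le\sum_{j\ge1}2^{5j+1}e^{-5j}<1$, which is $A1$. By Markov's inequality, the atom $f$ supplied by Lemma \ref{onepoint} has $\bpi\in G_{s,f}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{uniform}
There is an absolute constant $C$ with the following property. Let $K$ be a compact model, $\psi$ a continuous parameter and $(r_N)$ a rate feasible on $K$. Then there is a prior $\pi$ on $K$ such that, for every $f\in K$, the posterior is $P_f$-almost surely defined and
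\begin{equation}\label{main}
E_f\,\pi\Big(g:\ d_\psi(f,g)>12\,r_{\lfloor N/(160j)\rfloor}\ \Big|\ x^N\Big)\le C\,2^{-j}
\end{equation}
for all integers $N$ and $j$ with $1\le j\le N/160$. In particular, if the rate is regular, the posterior contracts at rate $r_N$ uniformly on $K$.
\end{theorem}
\begin{proof}
We show that, in the general situation of Lemma \ref{prior}, each $\pi_s$ has this property for $K_s$ and $(r^s_N)$. The theorem is the case in which every $K_s$ equals $K$.

Let $f\in K_s$. Since $q_N>0$, (\ref{good}) gives $P_f(L_N^{\pi_s}=0)\to0$, so the posterior is defined. Given $N$ and $j$, choose $k$ with $N\in I_k$. Then $2^k>N/4$, so $j\le2^k/40$ and $R\le r^s_{\lfloor N/(160j)\rfloor}$. Suppose that $d(S'',\psi(f))\le3R$ and that $\mathcal E^s_{k,j}$ does not occur. Then the set $\{g:d_\psi(f,g)>12R\}$ has posterior mass at most $2^{-j}$. By (\ref{boost}) and (\ref{good}), the left side of (\ref{main}) is at most $2^{-j}+e^{-5j}+c_02^{-j}$. Take $C=c_0+2$.
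\end{proof}

\begin{remark}
One prior can serve countably many continuous parameters $\psi_1,\psi_2,\ldots$, each with its own feasible rate. Include the events $\mathcal E^s_{k,j}$ for $\psi_i$ only when $j\ge i$. The bound on $\EE_kU_k^4$ becomes $\sum_jj2^{5j+1}e^{-5j}$, which is still less than $1$. Hence (\ref{main}) holds for each $\psi_i$ whenever $j\ge i$.
\end{remark}

We turn to rates at a fixed density, which can be faster than the minimax rate. Lower bounds for such rates are often proved by drawing the truth from one prior for all sample sizes; see \cite{AGK} and \cite{BHM}. Condition (c) below shows that this method is complete. A duality of the same kind for perfect signal detection is Theorem 3.2 of \cite{LPP}. The decomposition into closed pieces in (b) follows an idea used for testing by \cite{DP}.

\begin{theorem}\label{pointwise}
Let $\Theta$ be a countable union of compact sets on each of which $\psi$ is continuous, and let $(r_N)$ be a regular rate. The following are equivalent.
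\begin{description}
\item[(a)] Some estimate attains the rate at every $f\in\Theta$.
\item[(b)] $\Theta$ is a countable union of compact sets on each of which $\psi$ is continuous and a constant multiple of $(r_N)$ is feasible.
\item[(c)] For every prior $\pi$ on $\Theta$, some estimate attains the rate at $\pi$-almost every $f$.
\item[(d)] There is a prior on $\Theta$ whose posterior contracts at the rate at every $f\in\Theta$.
\end{description}
\end{theorem}
\begin{proof}
We show (b)$\Rightarrow$(d)$\Rightarrow$(a) and (c)$\Rightarrow$(b). The implication (a)$\Rightarrow$(c) is immediate.

\emph{(b)$\Rightarrow$(d).} Let $K_1,K_2,\ldots$ be the sets in (b), and let $\bpi$ be given by Lemma \ref{prior}. Put $\phi_1=1$ and, for $t\ge2$,
\[
\phi_t(g)=\exp\{-1/\Delta(g,K_1\cup\cdots\cup K_{t-1})\},
\]
with value zero when the distance is zero. Our prior is the normalization of the measure $\Pi(dg)=\sum_t2^{-t}\phi_t(g)\,\pi_t(dg)$. Note that $\Pi\le\bar\pi$.

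Fix $f\in\Theta$, and let $s$ be the least index with $f\in K_s$. Then $\phi_s(f)>0$. By (\ref{emp}) and (\ref{good}), with $P_f$-probability tending to one we have $\Delta(F_N,f)\le N^{-1/4}$ and $q_N\le N^4L_N^{\pi_s}$. We work on this event. Let $O_N=\{g:\Delta(f,g)\le2N^{-1/4}\}$. Then
\[
\int_{O_N^c}g^{(N)}\,\bar\pi(dg)\le b_N\le4N^4e^{-2\sqrt N}L_N^{\pi_s}.
\]
For large $N$ the set $O_N$ misses $K_1,\ldots,K_{s-1}$. For $t>s$ we have $\phi_t\le e^{-N^{1/4}/2}$ on $O_N$, because $f\in K_s$. Consequently
\[
\sum_{t\ne s}2^{-t}\int_{O_N}\phi_t(g)\,g^{(N)}\,\pi_t(dg)\le e^{-N^{1/4}/2}L_N^{\bar\pi}\le4N^4e^{-N^{1/4}/2}L_N^{\pi_s}.
\]
Finally $\sup_{O_N}|\phi_s-\phi_s(f)|\to0$. Together these estimates give, uniformly over Borel sets $B$,
\[
\int_Bg^{(N)}\,\Pi(dg)=2^{-s}\phi_s(f)\Big\{\int_Bg^{(N)}\,\pi_s(dg)+o(1)\,L_N^{\pi_s}\Big\}.
\]
So the posterior of $\Pi$ is defined, and its total variation distance from the posterior of $\pi_s$ tends to zero in $P_f$-probability. The latter contracts at rate $r_N$ at $f$, by the proof of Theorem \ref{uniform}.

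\emph{(d)$\Rightarrow$(a).} This step is standard \citep{GGV}. Let $(z_i)$ be dense in $Z$, and put $h(z)=\inf\{t:\pi(g:d(\psi(g),z)\le t\mid x^N)>1/2\}$. Let $T_N$ be the first $z_i$ with $h(z_i)\le\inf_lh(z_l)+r_N$. Whenever $\pi(g:d_\psi(f,g)\le Mr_N\mid x^N)>1/2$, we have $d(T_N,\psi(f))\le(2M+1)r_N$.

\emph{(c)$\Rightarrow$(b).} Call a compact set \emph{easy} if it has the properties in (b). Suppose (b) fails. Then some compact $K'\subseteq\Theta$ on which $\psi$ is continuous cannot be covered by countably many easy sets. Delete from $K'$ all relatively open sets that can be so covered. By the Lindel\"of property, the remaining compact set $K$ is nonempty, and no closed ball of $K$ with positive radius is easy.

We claim that for each such ball $B$ and each integer $i\ge1$ there are an $N$ and a finitely supported prior $\nu$ on $B$ such that every $T_N$ satisfies
\begin{equation}\label{hard}
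\int P_g\big(d(T_N,\psi(g))>ir_N\big)\,\nu(dg)\ge1/20.
\end{equation}
Suppose not, and fix $N$. Choose a finite $H\subseteq B$ such that for each $f\in B$ some $g\in H$ has $N\|f-g\|_1\le1/8$ and $d_\psi(f,g)\le r_N$. By the minimax theorem on the finite set $H$, there is a finite weighted family of estimates whose average probability of an error exceeding $ir_N$ is below $1/16$ at every $g\in H$. Their $ir_N$-majority errs by more than $3ir_N$ with probability at most $1/8$ on $H$. It therefore errs by more than $(3i+1)r_N$ with probability at most $1/4$ on $B$. As $N$ was arbitrary, $B$ is easy. This contradiction proves the claim.

Fix $f_1\in K$ and $\epsilon_1=1$. Given $f_i$, apply the claim to $i$ and the ball of radius $\epsilon_i$ about $f_i$. Let $N_i$ be the resulting sample size, and draw $f_{i+1}$ from the resulting prior. Each of these random variables takes finitely many values. We can thus choose a nonrandom $\epsilon_{i+1}\in(0,\epsilon_i/2]$ such that, for $f,g\in K$ with $\|f-g\|_1\le2\epsilon_{i+1}$, we always have $N_i\|f-g\|_1\le1/40$ and $d_\psi(f,g)\le r_{N_i}$. The sequence $(f_i)$ converges in $K$, and its limit lies within $2\epsilon_{i+1}$ of $f_{i+1}$. Let $\pi$ be the law of the limit. By (\ref{hard}), every estimate satisfies
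\[
\int\sup_NP_f\big(d(T_N,\psi(f))>(i-1)r_N\big)\,\pi(df)\ge1/40\qquad\text{for all }i.
\]
By bounded convergence, no estimate attains the rate $\pi$-almost everywhere.
\end{proof}

By Proposition \ref{obstruction}, the implication (a)$\Rightarrow$(d) does not extend to all Borel models. If the error probabilities are summable, however, no condition on the model is needed. The proof uses a first-order optimality argument of the kind familiar from reverse information projections \citep{Li}.

\begin{theorem}\label{general}
Let $\Theta$ be any model. Let $\Gamma_N(x^N)\subseteq\Theta$ be sets such that, for each $f\in\Theta$, the events $\{f\in\Gamma_N\}$ are Borel and $c(f):=1+\sum_NP_f(f\notin\Gamma_N)<\infty$. Then there is a countably supported prior $\pi$ on $\Theta$ such that, for every $f\in\Theta$, the posterior is $P_f$-almost surely defined and
\[
\sum_NE_f\big[\pi(\Theta\setminus\Gamma_N\mid x^N)^2\big]\le8c(f).
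\]
In particular $\pi(\Gamma_N\mid x^N)\to1$ almost surely under every $P_f$.
\end{theorem}
\begin{proof}
For $\Pi:\Theta\to[0,\infty)$ put $|\Pi|=\sum_g\Pi(g)c(g)$. If $|\Pi|<\infty$, regard $\Pi$ as a finite discrete measure and define
\[
a_N^\Pi=\sum_g\Pi(g)\,g^{(N)}\,\II_{g\notin\Gamma_N},\qquad
\Psi(\Pi)=\sum_N\int\frac{a_N^\Pi L_N^\Pi}{a_N^\Pi+L_N^\Pi}\,d\lambda^N,
\]
with $0/0=0$. The function $aL/(a+L)$ increases in each argument and is at most $a$. Hence $\Psi$ is increasing and $\Psi(\Pi)\le|\Pi|$.

Choose $\Pi_0$ with $|\Pi_0|<\infty$ that is positive on a countable dense subset of $\Theta$. The event $\{L_N^{\Pi_0}=0\}$ is null under every member of this subset, and hence under every $f\in\Theta$. Let $\mathcal S$ be the set of $\Pi\ge\Pi_0$ with $|\Pi|<\infty$ and $\Psi(\Pi)\ge2|\Pi-\Pi_0|$. It contains $\Pi_0$, and its members satisfy $|\Pi|\le2|\Pi_0|$. By monotonicity, the pointwise supremum of a chain in $\mathcal S$ lies in $\mathcal S$. Zorn's lemma therefore gives a maximal element $\Pi$.

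For $f\in\Theta$ and $t>0$, maximality gives
\[
\Psi(\Pi+t\delta_f)<2|\Pi-\Pi_0|+2tc(f)\le\Psi(\Pi)+2tc(f).
\]
Adding $t\delta_f$ increases $L_N^\Pi$ by $tf^{(N)}$ and does not decrease $a_N^\Pi$. Subtract $\Psi(\Pi)$, divide by $t$ and let $t\downarrow0$. Fatou's lemma yields
\[
\sum_NE_f\Big(\frac{a_N^\Pi}{a_N^\Pi+L_N^\Pi}\Big)^2\le2c(f).
\]
Since $a_N^\Pi\le L_N^\Pi$, the normalization of $\Pi$ is as required.
\end{proof}

\begin{remark}
Suppose an estimate attains a rate $r_N$ at every point of an arbitrary model. Fix any sequence $M_N\to\infty$. For large $N$ put $n_N=\lceil16\log N\rceil$ and $R_N=M_Nr_{\lfloor N/n_N\rfloor}$, and let $S_N$ be the $R_N$-majority of the estimates from $n_N$ disjoint groups of size $\lfloor N/n_N\rfloor$. For each $f$ we eventually have $P_f(d(S_N,\psi(f))>3R_N)\le N^{-2}$. Apply Theorem \ref{general} to $\Gamma_N=\{g:d(S_N,\psi(g))\le3R_N\}$. The resulting posterior concentrates within $6R_N$ of $\psi(f)$, almost surely, at every $f$.
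\end{remark}

\section{DISCUSSION}
The prior in Theorem \ref{uniform} uses the model only through the existence of an estimate. As an illustration, let $\omega_k\downarrow0$, and let $K$ consist of the densities that oscillate by at most $\omega_k$ on each cylinder of length $k\ge0$. This class is compact and bounded by $1+\omega_0$, and $\psi(f)=f(x)$ is continuous on it. The bias and variance of the histogram of \cite{Bh} show that
\[
r_N=\min_{k\le N}\Big\{\omega_k+2\Big(\frac{1+\omega_0}{N\lambda([x\upharpoonright_k])}\Big)^{1/2}\Big\}
\]
is feasible. So (\ref{main}) holds with this rate for any dominating measure, although $K$ contains pairs at infinite Kullback--Leibler divergence whenever one of its members vanishes on a cylinder. The histogram must be retuned as $N$ grows, while the prior stays fixed.

Sequences of differing lengths, which motivated that paper, also fit the framework. Suppose each sequence is recorded up to an independent finite length whose law is known and has unbounded support. The observations then lie in a countable set. The map from $\mu$ to their law is injective and, by Scheff\'e's lemma, continuous from the weak topology to total variation. Theorem \ref{uniform} thus applies to every weakly closed family of laws on $\bin$ and every weakly continuous parameter. The family itself need not be dominated, and may contain all the mutually singular coin-tossing measures.

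These are existence results. The prior comes from a fixed point theorem and depends on the parameters of interest, so there is no conflict with examples in which natural priors perform badly. The constants have not been optimized, and we prove no statement about asymptotic efficiency or the exact coverage of credible sets. For models that are not $\sigma$-compact, Proposition \ref{obstruction} shows that some loss of rate can be unavoidable and Theorem \ref{general} bounds it by logarithmic factors. Its exact order remains open.

\end{document}
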